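# The Critical Number of Outliers for Data Cleaning in Nonparametric Generalized Regression

Claude

*Autonomous unpublished manuscript*

We ask when a contaminated regression sample can be turned, by one randomized map, into a sample of the same size whose law is close in total variation to that of clean data. Such a map makes all classical procedures resistant at once, without changing their limit laws. The responses follow a known one-parameter exponential family on a regular grid of $n$ points in $[0,1]^d$. The canonical parameter has compact range and known Hölder–Zygmund smoothness $\beta$.

For $\beta>d/2$ and outliers that do not depend on the sample, the critical number of outliers has exact order $n^{1/2-d/(4\beta)}$: the best attainable distance tends to 0 below this order and to 1 above it. For outliers chosen after seeing the sample, the order is the same if $d/2<\beta<d$. If $\beta>d$, it drops to $n^{(4\beta-d)/(8\beta+4d)}/\ell_n$, under a tail condition that defines $\ell_n$ and covers the binomial, normal, Poisson and Gamma families. The case $\beta=d$ is settled under the same condition. If $\beta\le d/2$, no diverging number of outliers can be cleaned.

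**Key words and phrases:** adversarial contamination; asymptotic equivalence; exponential families; Le Cam deficiency; robust smoothing

**Running Title:** Cleaning a generalized regression sample

## 1 Introduction

Smoothing methods for counts, proportions and positive measurements come with many tools for inference, such as local likelihood estimators, bandwidth selectors, confidence bands and tests of fit. A few anomalous responses may invalidate any of them, and the usual remedy is to rebuild the tools one at a time. Thus, [5] replace local means by local $M$-estimators, derive their limit law, and then design a separate resistant cross-validation rule. In their Poisson and Gamma experiments, $m$ responses are overwritten and the results are compared with those for the original sample.

This comparison suggests a broader question. Can the sample itself be repaired, once, so that every classical tool behaves as if there had been no outliers? Rejecting suspicious points does not do this in general. As [17, Chapter 1] objected, the data that survive a rejection rule no longer follow the model. In this paper, we find the order of the largest number of outliers for which a repair is possible.

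More precisely, let $Y=(Y_1,\dots,Y_n)$ have independent components from an exponential family with canonical parameters $g(\mathbf x_i)$, where $g$ is unknown and smooth. We observe a vector $Y^*$ that differs from $Y$ in at most $m$ places. A *cleaner* is a randomized map $K$ from $\mathbb R^n$ to $\mathbb R^n$. We want the law of $K(Y^*)$ to be close in total variation to that of $Y$, uniformly in $g$ and in the contamination. Then even someone who knows $g$ and the contamination scheme cannot tell the output from a genuine sample.

Earlier work on contaminated nonparametric regression concerns particular losses. Risk bounds and minimax rates are given by [12] and [20], and by [2] for exponential families. For Gaussian linear models, [11] correct inference for the removal of outliers. Statements about all procedures at once belong to the theory of [18]. Without outliers, asymptotic equivalence with white noise was proved by [7] for normal regression and by [16] for generalized regression, while [8] treat identically distributed heavy-tailed errors through local medians.

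The works closest in spirit to ours are [1], on enlarging a clean sample undetectably, and [9], on repairing a source of independent draws so that it has a prescribed property. Outliers that depend on the sample are known to be more harmful than independent ones in Gaussian mean testing [10], although the difference disappears if the sample may be enlarged polynomially [6]. As far as we know, neither the cleaners nor the critical numbers below were known, even for normal responses.

Several of our ingredients are borrowed:

- Adding Gaussian noise to a statistic of bounded sensitivity comes from differential privacy [13].
- Resampling given a sufficient, or noisy and nearly sufficient, statistic appears in [1] and [3].
- Localization by sample splitting follows [19].
- The proofs use the cumulant expansion of [4] and the integration by parts behind the van Trees inequality [15].

The new steps are a multiscale calibration of truncation and noise, a dimension-free bound for shifts of smoothed sums that also covers discrete responses, and a rigidity property shared by all cleaners.

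Section 2 defines the problem and the cleaner. Section 3 shows that the cleaner works below the critical numbers, and Section 4 that no cleaner works above them. The Appendix contains the proofs.

## 2 The cleaning problem

### 2.1 General definitions

We write $d_{TV}$ for the total variation distance between laws, or between the laws of random vectors, and $\|\cdot\|$ for the Euclidean norm. The letter $Z$ always denotes a standard normal vector independent of everything else. Huber's function $\psi_c(y)=\max\{-c,\min(y,c)\}$ acts on vectors coordinatewise.

**Conditions on the model.** These are assumed throughout.

**M1.** $F(dy,t)=\exp\{yt-b(t)\}\mu(dy)$ is a known nondegenerate exponential family. The set $\tau$ is a compact interval of positive length in the interior of its natural parameter space.

**M2.** $n=N^d$ and $\{\mathbf x_1,\dots,\mathbf x_n\}=\{(k-1/2)/N:1\le k\le N\}^d$.

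**M3.** $Y$ has law $P_g=\bigotimes_i F(\cdot,g(\mathbf x_i))$, with $g\in\mathcal G$. For given $\beta,L_0>0$, the class $\mathcal G$ consists of the functions $g:[0,1]^d\to\tau$ that, on every subcube of side $h$, are uniformly within $L_0h^\beta$ of a polynomial of degree at most $\lfloor\beta\rfloor$.

Up to its radius, $\mathcal G$ is a Hölder ball when $\beta$ is not an integer, and the slightly larger Zygmund ball otherwise. We put
$$s=\beta/d .$$
We also fix $\kappa>0$ such that the closed $2\kappa$-neighbourhood of $\tau$ lies in the interior of the parameter space. The closed $\kappa$-neighbourhood of $\tau$ is denoted by $\tau_\kappa$.

**Conditions on the tails.** Let $1\le \ell_n=O(\log n)$, and write $\mathbb P_t$ for the law $F(\cdot,t)$ of a single response $Y_0$.

**T1.** For each $a>0$ there is $C$ such that $\sup_{t\in\tau}\mathbb P_t(|Y_0|>C\ell_n)\le n^{-a}$ for large $n$.

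**T2.** For each $a>0$ there is $c>0$ such that $\inf_{t\in\tau}\mathbb P_t(Y_0-b'(t)\ge c\,\ell_n)\ge n^{-a}$ for large $n$.

Condition **T1** always holds with $\ell_n=\log n$.

We consider two kinds of contamination.

- With $m$ *fixed* outliers, $Y^*$ is obtained from $Y$ by writing nonrandom values at a nonrandom set of at most $m$ positions. This is the scheme used in the simulations of [5].
- With $m$ *adaptive* outliers, $Y^*$ is any random vector, defined jointly with $Y$, that differs from $Y$ in at most $m$ positions.

In both cases the scheme is unknown and may depend on $g$. For a Markov kernel $K$ on $\mathbb R^n$, let
$$
\Delta_n^{\rm F}(K,m)=\sup_{g\in\mathcal G}\ \sup_{Y^*}\ d_{TV}\big(K(Y^*),P_g\big),\qquad \Delta_n^{\rm F}(m)=\inf_K\Delta_n^{\rm F}(K,m), \tag{1}
$$
where $Y^*$ has $m$ fixed outliers. Define $\Delta_n^{\rm A}$ in the same way for adaptive outliers, so that $\Delta^{\rm F}_n\le\Delta^{\rm A}_n$. The infima are Le Cam deficiencies of the contaminated experiment with respect to the clean one.

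The critical numbers will turn out to be
$$
m_n^{\rm F}=n^{\frac12-\frac1{4s}},\qquad
m_n^{\rm A}=\begin{cases} m_n^{\rm F} & \text{if } 1/2<s<1,\\[2pt] n^{1/4}\,\ell_n^{-1}(\log n)^{-3/4} & \text{if } s=1,\\[2pt] n^{\frac{4s-1}{8s+4}}\,\ell_n^{-1} & \text{if } s>1.\end{cases} \tag{2}
$$

### 2.2 The cleaner

Let $s>1/2$, let $\ell_n$ satisfy **T1**, and choose a tolerance $\varepsilon\in(0,1)$. There are $D_j=2^{jd}$ dyadic cubes of level $j$, that is, of side $2^{-j}$. Put
$$
a_j=\sqrt n\,D_j^{-s},\qquad j_0=\min\{j:a_j^2\le D_j\},\qquad J=\min\{j:a_j\le\varepsilon\}.
$$
Thus $D_{j_0}\asymp a_{j_0}^2\asymp n^{1/(2s+1)}$ and $D_J\asymp(n/\varepsilon^2)^{1/(2s)}$. For $j_0\le j\le J$, define
$$
c_j=c_*\min\{1+J-j,\ \ell_n\},\qquad \varepsilon_j=\frac{\varepsilon}{\min\{1+j-j_0,\ 1+J-j,\ \sqrt{\log n}\}},\qquad \lambda_j=\frac{a_j}{\varepsilon_j}.
$$
The constant $c_*$ depends only on the model and is fixed in Section 5.1.

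Split the design into halves $I_1$ and $I_2$ according to the parity of the first grid index. For a half $I$, let $V_j\subset\mathbb R^I$ consist of the vectors that agree on each cube of level $j$ with a polynomial of degree at most $\lfloor\beta\rfloor$. Let $\Pi_j$ be the orthogonal projection on $V_j$. Put $Q_{j_0}=\Pi_{j_0}$, and $Q_j=\Pi_j-\Pi_{j-1}$ for $j>j_0$. We use two operations on $y\in\mathbb R^I$.

*Pilot fit.* Let $z=\psi_{c_*\ell_n}(y)+Z$. Define $\widehat g$ as the maximizer of
$$
\sum_{i\in I}\{p(\mathbf x_i)z_i-b(p(\mathbf x_i))\} \tag{3}
$$
over the functions $p:[0,1]^d\to\tau_\kappa$ that are polynomials of degree at most $\lfloor\beta\rfloor$ on each cube of level $j_0$. This is a blockwise version of the local polynomial fit of [14], applied to truncated and perturbed responses.

*Resampling.* Compute
$$
T=S(y)+Z,\qquad S(y)=\sum_{j=j_0}^J\lambda_j^{1/2}Q_j\,\psi_{c_j}(y). \tag{4}
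$$
Given a pilot $\widehat g$, let $\vartheta=(\widehat g(\mathbf x_i))_{i\in I}$ and $P_\vartheta=\bigotimes_{i\in I}F(\cdot,\vartheta_i)$. Draw new responses from the law
$$
R_\vartheta(T,dy')\ \propto\ \exp\{-\|T-S(y')\|^2/2\}\,P_\vartheta(dy'). \tag{5}
$$

The cleaner $K_{n,\varepsilon}$ returns the two halves produced by the following steps.

1. Fit a pilot to the observed half $I_1$, and use it to resample the observed half $I_2$.
2. Fit a pilot to the resampled half $I_2$, and use it to resample the observed half $I_1$.

The cleaner uses neither $m$ nor the kind of contamination. We make no claim about the computational cost of drawing from (5).

### 2.3 Some applications

For the binomial family the responses are bounded. For the normal family with known variance, the Poisson family and the Gamma family with known shape, $-\log\mathbb P_t(Y_0>y)$ has order $y^2$, $y\log y$ and $y$, respectively, uniformly on $\tau$. Hence **T1** and **T2** hold with the sequences in Table 1.

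| Family | $\ell_n$ | $m_n^{\rm F}$ | $m_n^{\rm A}$ |
|---|---|---|---|
| Binomial | $1$ | $n^{3/8}$ | $n^{7/20}$ |
| Normal | $\sqrt{\log n}$ | $n^{3/8}$ | $n^{7/20}/\sqrt{\log n}$ |
| Poisson | $\log n/\log\log n$ | $n^{3/8}$ | $n^{7/20}\log\log n/\log n$ |
| Gamma | $\log n$ | $n^{3/8}$ | $n^{7/20}/\log n$ |

Table 1: Tail scales, and critical numbers for $d=1$ and $\beta=2$.

## 3 Cleaning below the critical number

In this section, $C$ depends on the model but not on $\varepsilon$.

**Theorem 3.1.** *Assume **M1** to **M3**, **T1** and $s>1/2$. If $m_n/m_n^{\rm F}\to0$, then*
$$\limsup_{n\to\infty}\Delta_n^{\rm F}(K_{n,\varepsilon},m_n)\le C\varepsilon\quad\text{for every }\varepsilon\in(0,1).$$
*In particular, $\Delta_n^{\rm F}(m_n)\to0$.*

**Theorem 3.2.** *Assume **M1** to **M3**, **T1** and $s>1/2$. For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for large $n$ and all $y,y^*\in\mathbb R^n$ differing in at most $m$ coordinates,*
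$$
d_{TV}\big(K_{n,\varepsilon}(y),K_{n,\varepsilon}(y^*)\big)\le C_\varepsilon\,m/m_n^{\rm A}. \tag{6}
$$
*If $m_n/m_n^{\rm A}\to0$, then $\limsup_n\Delta_n^{\rm A}(K_{n,\varepsilon},m_n)\le C\varepsilon$. In particular, $\Delta_n^{\rm A}(m_n)\to0$.*

Letting $\varepsilon$ decrease slowly, and recalling that no procedure increases total variation, we obtain the following consequence.

**Corollary 3.1.** *Assume **M1** to **M3**, **T1** and $s>1/2$. Consider $m_n=o(m_n^{\rm F})$ fixed outliers or $m_n=o(m_n^{\rm A})$ adaptive ones. There is a sequence $\varepsilon(n)\to0$ such that*
$$d_{TV}\big(\Phi(K_{n,\varepsilon(n)}(Y^*)),\ \Phi(Y)\big)\to0,$$
*uniformly over $g\in\mathcal G$, the contamination and all statistical procedures $\Phi$.*

**Remark 3.1.** For instance, $\Phi$ may return the classical cross-validation bandwidth together with the classical fit that uses it. Their joint law on cleaned data is asymptotically the same as on uncontaminated data. Likewise, tests keep their level and power, bands keep their coverage, and risks under bounded losses are unchanged in the limit. None of these procedures needs a separate robustness analysis.

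## 4 Impossibility above the critical number

The next results apply to all cleaners. They show that the orders in (2), including the logarithmic factors, cannot be improved.

**Theorem 4.1.** *Assume **M1** to **M3**, with any $s>0$. If $m_n\to\infty$ and $m_n/m_n^{\rm F}\to\infty$, then $\Delta_n^{\rm F}(m_n)\to1$. In particular, when $s\le1/2$ this holds for every $m_n\to\infty$.*

**Theorem 4.2.** *Assume **M1** to **M3** and $s>1/2$. If $s\ge1$, assume also **T2**. If $m_n/m_n^{\rm A}\to\infty$, then $\Delta_n^{\rm A}(m_n)\to1$.*

**Remark 4.1.** The two exponents have different origins. On blocks of more than $(m_n^{\rm F})^2$ points, the oscillations of $g$ can be detected from the whole sample, so a cleaner has to reproduce most block sums. About $m_n^{\rm F}$ outliers in one such block move its sum by a standard deviation.

At level $j_0$, a cleaner has to reproduce the sums much more accurately, to within $D_{j_0}^{-1/4}$ standard deviations. Adaptive outliers can round one of these sums to a slightly coarser lattice, and the rounding survives the cleaning. For $s>1$ this takes fewer outliers, by a power of $n$. In both constructions the outliers lie in one small cube, in line with the use of successive outliers in [5].

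**Remark 4.2.** Let $s>1/2$ and assume **T1**. By Lemma 5.1 below, the pilot fit has average squared error $O_p(n^{-2s/(2s+1)})$ under $o(n^{s/(2s+1)}/\ell_n)$ adaptive outliers. The number $n^{s/(2s+1)}/\ell_n$ exceeds $m_n^{\rm F}$ by a power of $n$. Hence there is a range of $m$ in which a robust estimator keeps the usual rate, although the sample cannot be cleaned in the sense of (1).

**Remark 4.3.** Except for Theorem 4.2 with $s=1$, the lower bounds use bumps at a single scale, which lie in an ordinary Hölder ball. The distinction between Hölder and Zygmund balls can therefore affect only the logarithmic factor in $m_n^{\rm A}$ at $\beta=d$.

## 5 Appendix

Below, $C$ and $c$ are positive constants that do not depend on $n$, $g$, $\varepsilon$ or the cleaner. The sample size is taken large enough, depending on $\varepsilon$. All $o(1)$ terms are uniform in $g$ and in the contamination.

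### 5.1 Proofs of the results in Section 3

Fix a half $I$, and put $\theta=(g(\mathbf x_i))_{i\in I}$. Since $s>1/2$, the ratio $n/D_J$ grows like a power of $n$. So, for $j\le J$, the points of $I$ in a cube $B$ of level $j$ form a product of equally spaced grids whose sizes diverge. Comparing Riemann sums with integrals on the finite-dimensional space of polynomials $p$ of degree at most $\lfloor\beta\rfloor$, we obtain a constant $C_1$ such that
$$
\sup_B p^2\le C_1\frac{D_j}{n}\sum_{i\in I:\,\mathbf x_i\in B}p(\mathbf x_i)^2. \tag{7}
$$
Hence the block diagonal matrix $\Pi_j$ has entries bounded by $C_1D_j/n$. Writing $e_i$ for the coordinate vectors and using **M3**, we get
$$
\|Q_je_i\|^2\le C D_j/n,\qquad \|\Pi_jv\|_\infty\le C\|v\|_\infty,\qquad \|\theta-\Pi_j\theta\|_\infty\le CD_j^{-s}. \tag{8}
$$

Let $\eta(x)^2=\sup_{t\in\tau}\mathbb E_t[(|Y_0|-x)_+^2e^{\kappa|Y_0|}]$. As $\sup_{t\in\tau}\mathbb E_te^{2\kappa|Y_0|}<\infty$, Hölder's inequality gives $\eta(x)\le C\sup_{t\in\tau}\mathbb P_t(|Y_0|>x)^{1/6}$, which decays exponentially. Using **T1**, we fix $c_*$ so large that

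- $\eta(c_*k)\le C2^{-(\beta+1)k}$ for all $k\ge1$, and $\eta(c_*\ell_n)\le1/n$;
- $\mathbb P_t(|Y_0|>c_*)\le1/(4C_1)$ and $\mathbb V_t(Y_0\mid |Y_0|\le c_*)\ge b''(t)/2$ for all $t\in\tau$.

Since $a_j\le\varepsilon2^{\beta(J-j)}$ and there are $O(\log n)$ levels,
$$
\sum_ja_j\eta(c_j)\le C\varepsilon,\qquad \sum_j\varepsilon_j^2\le C\varepsilon^2,\qquad \sum_jc_j^2D_j\le CD_J. \tag{9}
$$

**Lemma 5.1.** *(i) The pilots fitted to two vectors that differ in at most $m$ coordinates are at total variation distance at most $Cm\ell_n n^{-s/(2s+1)}$.*

*(ii) For the pilot fitted to a clean half, $\mathbb E\sum_{i=1}^n\{\widehat g(\mathbf x_i)-g(\mathbf x_i)\}^2\le Ca_{j_0}^2$ and $\mathbb E\|\widehat g-g\|_\infty^4=o(1)$.*

PROOF. (i) Criterion (3) depends on $z$ only through $\Pi_{j_0}z$. By (8), the mean of this Gaussian vector moves by at most $Cm\ell_n(D_{j_0}/n)^{1/2}$. Now use $d_{TV}(Z+v,Z)\le\|v\|$.

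(ii) By **M3**, there is an admissible $p_0$ with $\|p_0-g\|_\infty\le L_0D_{j_0}^{-s}\le L_0(D_{j_0}/n)^{1/2}$. The maximization splits over the cubes $B$ of level $j_0$. Let $\|\cdot\|_B$ be the Euclidean norm over the points of $I$ in $B$. Since $b''\ge c$ on $\tau_\kappa$, comparing (3) at $\widehat g$ and $p_0$ gives
$$
\|\widehat g-p_0\|_B\le C\|\Pi_{j_0}\{z-b'(p_0)\}\|_B .
$$
The coordinates of $z-\mathbb Ez$ are independent with bounded fourth moments, and each block of $\Pi_{j_0}$ has bounded rank. Moreover, $|\mathbb Ez_i-b'(p_0(\mathbf x_i))|\le C(D_{j_0}/n)^{1/2}$. So the right side has a bounded fourth moment, and (7) yields
$$\mathbb E\sup_B|\widehat g-g|^4\le C(D_{j_0}/n)^2.$$
The first claim follows from $D_{j_0}\asymp a_{j_0}^2$. The second follows by summing over cubes, since $D_{j_0}^3/n^2\to0$ for $s>1/2$. □

The next lemma shows that the randomness of the responses hides a shift, even when they are discrete and the added noise alone is too weak to do so.

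**Lemma 5.2.** *Let $X_i$ be at most $n$ independent variables with $|X_i|\le c_*$ and $\mathbb V(X_i)\ge v_0>0$. Let $\mathbf h_i$ be vectors such that $\sum_k\langle\mathbf h_i,\mathbf h_k\rangle^2\le n^{-\alpha}$ for all $i$, where $\alpha>0$. Then, for every $w$,*
$$
d_{TV}\Big(\sum_i(X_i+w_i)\mathbf h_i+Z,\ \sum_iX_i\mathbf h_i+Z\Big)\le C(c_*,v_0,\alpha)\,\|w\|.
$$

PROOF. For measurable $f$ with $|f|\le1$, put $\bar f(x)=\mathbb Ef(\sum_ix_i\mathbf h_i+Z)$. It is enough to show that
$$\Big|\sum_iw_i\,\mathbb E\,\partial_i\bar f(X)\Big|\le C\|w\|$$
for all such $f$. Indeed, applying this to translates of $f$ bounds the derivative of $t\mapsto\mathbb E\bar f(X+tw)$.

Let $H_{r,i}=\|\mathbf h_i\|^r\mathrm{He}_r(\langle\mathbf h_i,Z\rangle/\|\mathbf h_i\|)$, where $\mathrm{He}_r$ is the Hermite polynomial, and let $H_{r,i}=0$ if $\mathbf h_i=0$. Then
$$
\partial_i^r\bar f(x)=\mathbb E\Big[f\Big(\sum_kx_k\mathbf h_k+Z\Big)H_{r,i}\Big],\qquad \mathbb E\,H_{r,i}H_{r,k}=r!\,\langle\mathbf h_i,\mathbf h_k\rangle^r .
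$$
Consequently $|\partial_i^r\bar f|\le\sqrt{r!}\,n^{-\alpha r/4}$. For $r\ge2$, the symmetric matrix $(\langle\mathbf h_i,\mathbf h_k\rangle^r)$ has absolute row sums at most 1, and so has operator norm at most 1. By the Cauchy–Schwarz inequality, for every $u$,
$$
\Big|\sum_iu_i\,\partial_i^r\bar f(x)\Big|\le\sqrt{r!}\,\|u\|,\qquad r\ge2. \tag{10}
$$

Choose $q\ge2$ with $\alpha(q+1)\ge2$, and let $\kappa_{r,i}$ be the $r$th cumulant of $X_i$. The identity
$$\mathbb E[(X_i-\mathbb EX_i)p(X_i)]=\sum_{r=1}^q\frac{\kappa_{r+1,i}}{r!}\,\mathbb Ep^{(r)}(X_i)$$
holds for polynomials $p$ of degree at most $q$. Apply it conditionally on the other variables, together with Taylor's formula. This gives
$$
\mathbb E[(X_i-\mathbb EX_i)\bar f(X)]=\kappa_{2,i}\,\mathbb E\,\partial_i\bar f(X)+\sum_{r=2}^q\frac{\kappa_{r+1,i}}{r!}\,\mathbb E\,\partial_i^r\bar f(X)+O(n^{-1/2}).
$$
Multiply by $w_i/\kappa_{2,i}$ and add over $i$. The left side is at most $\|w\|/\sqrt{v_0}$ in absolute value, by independence. Each term with $r\ge2$ is at most $C\|w\|$, by (10). The remainders add up to at most $Cn^{-1/2}\sum_i|w_i|\le C\|w\|$. □

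**Proposition 5.1.** *There is a constant $\kappa_0>0$ with the following property. Let $Y\sim P_\theta$ on $I$, and let $Y^*$ have $m=o(m_n^{\rm F})$ fixed outliers. Uniformly over nonrandom $\vartheta\in V_{j_0}$ with $\|\theta-\vartheta\|_\infty\le\kappa_0$,*
$$
d_{TV}\big(R_\vartheta(S(Y^*)+Z),\ P_\theta\big)\le C\varepsilon\Big(1+\frac{\|\theta-\vartheta\|}{a_{j_0}}\Big)+o(1).
$$

PROOF. Put $u=\theta-\vartheta$ and $A=1+\|u\|/a_{j_0}$. Since $\vartheta\in V_{j_0}$, (8) gives, for $\kappa_0$ small enough,
$$
\|Q_ju\|\le CAa_j,\qquad\|u-\Pi_Ju\|\le C\varepsilon,\qquad\|u-\Pi_Ju\|_\infty+\sum_j\|Q_ju\|_\infty\le\kappa. \tag{11}
$$
Let $v=\sum_j\lambda_j^{-1/2}Q_ju$. We first show that $R_\vartheta$ gives nearly the right law on the input $S(Y)+v+Z$. We then compare this input with the actual one.

*Step 1.* If $X\sim P_\vartheta$ and $T=S(X)+Z$, then $R_\vartheta$ is the conditional law of $X$ given $T$. Multiply the joint law by $\exp\langle v,T\rangle$ and normalize. This does not change the conditional law. Under the new joint law, $T=S(X)+v+Z$ and $X$ has law
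$$\widetilde P(dx)\propto\exp\langle v,S(x)\rangle\, P_\vartheta(dx).$$
Thus $R_\vartheta(S(X)+v+Z)$ has law $\widetilde P$ whenever $X$ does, and so
$$
d_{TV}\big(R_\vartheta(S(Y)+v+Z),P_\theta\big)\le2\,d_{TV}(\widetilde P,P_\theta). \tag{12}
$$
The density of $\widetilde P$ with respect to $P_\theta$ is proportional to $\exp\sum_ir_i(x_i)$, where
$$
r_i(y)=\sum_j(Q_ju)_i\{\psi_{c_j}(y)-y\}-(u-\Pi_Ju)_i\,y .
$$
By (11), $|r_i(y)|\le\kappa|y|$. Hence the Kullback–Leibler divergence satisfies
$$
\mathrm{KL}(P_\theta\,\|\,\widetilde P)=\sum_i\big\{\log\mathbb Ee^{r_i(Y_i)}-\mathbb Er_i(Y_i)\big\}\le\frac12\sum_i\mathbb E\big[r_i(Y_i)^2e^{\kappa|Y_i|}\big].
$$
By Minkowski's inequality, (9) and (11), the square root of the last sum is at most
$$\sum_j\|Q_ju\|\,\eta(c_j)+\eta(0)\|u-\Pi_Ju\|\le CA\varepsilon.$$
Pinsker's inequality now bounds (12) by $CA\varepsilon$.

*Step 2.* Let $G$ be the set of positions in $I$ that are not overwritten and satisfy $|Y_i|\le c_*$. We condition on $G$ and on $(Y_i)_{i\notin G}$. The variables $Y_i$, $i\in G$, are then independent and bounded by $c_*$, and their variances are bounded below.

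Put $H=\sum_j\lambda_j^{1/2}Q_j$ and $\mathbf h_i=He_i$. Since every $c_j\ge c_*$, the vector $S(Y)$ equals $\sum_{i\in G}Y_i\mathbf h_i$ plus a constant. Also $S(Y^*)-S(Y)-v=Hw$, where
$$
w=\sum_jQ_j\{\psi_{c_j}(Y^*)-\psi_{c_j}(Y)\}-\sum_j\lambda_j^{-1}Q_ju\ \in V_J .
$$
The vector $w$ is constant under the conditioning, because the outliers are fixed. Changing one coordinate at a time and using (8), (9) and (11), we get
$$
\|w\|\le Cm\Big(\sum_jc_j^2D_j/n\Big)^{1/2}+CA\Big(\sum_j\varepsilon_j^2\Big)^{1/2}\le Cm(D_J/n)^{1/2}+CA\varepsilon=CA\varepsilon+o(1).
$$

Next we move $w$ onto $G$. We have $m=o(n/D_J)$. By the choice of $c_*$, Hoeffding's inequality and a union bound, with probability $1-o(1)$ each cube of level $J$ contains at most $n/(2C_1D_J)$ points of $I\setminus G$. On this event, (7) gives $\sum_{i\in G}f_i^2\ge\|f\|^2/2$ for all $f\in V_J$.

The map $f\mapsto\Pi_J(f\mathbb I_G)$ on $V_J$ therefore has an inverse of norm at most 2. So there is $\widetilde w$ supported on $G$ with $\Pi_J\widetilde w=w$ and $\|\widetilde w\|\le2\|w\|$. As $H=H\Pi_J$, we have $Hw=\sum_{i\in G}\widetilde w_i\mathbf h_i$.

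Finally, with $\alpha=(2s-1)/(4s+2)$,
$$
\sum_k\langle\mathbf h_i,\mathbf h_k\rangle^2\le\|H^2e_i\|^2\le C\sum_j\lambda_j^2\frac{D_j}n=C\sum_j\varepsilon_j^{-2}D_j^{1-2s}\le n^{-\alpha}.
$$
Thus Lemma 5.2 applies conditionally. Averaging gives
$$d_{TV}\big(S(Y^*)+Z,\ S(Y)+v+Z\big)\le CA\varepsilon+o(1),$$
which together with Step 1 proves the claim. □

PROOF OF THEOREM 3.1. Denote the output by $Y'$. By Lemma 5.1(i), fitting the first pilot $\widehat g$ to $Y_{I_1}$ instead of $Y^*_{I_1}$ changes the joint law of $(Y,\widehat g)$ by $o(1)$. We make this change.

Given $(Y_{I_1},\widehat g)$, the half $Y_{I_2}$ still has its clean law. Apply Proposition 5.1 on the event $\|\widehat g-g\|_\infty\le\kappa_0$, and average using Lemma 5.1(ii). This shows that the law of $(Y_{I_1},Y'_{I_2})$ is within $C\varepsilon+o(1)$ of $P_g$.

The second step of the cleaner uses only this pair, since $Y^*_{I_1}$ is a function of $Y_{I_1}$. At the above cost, we may thus assume that $Y'_{I_2}$ is clean and independent of $Y_{I_1}$. The same argument with the halves exchanged shows that $(Y'_{I_1},Y'_{I_2})$ is within $C\varepsilon+o(1)$ of $P_g$. □

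PROOF OF THEOREM 3.2. The cleaner sees its input only through the first pilot and the two statistics (4), which use independent noises. By Lemma 5.1(i), the pilot contributes at most $Cm\ell_nn^{-s/(2s+1)}\le Cm/m_n^{\rm A}$ to (6). On either half, (8) gives $\|S(y)-S(y^*)\|\le Cm\sigma_n$, where
$$
\sigma_n^2=\sum_j\lambda_jc_j^2\frac{D_j}{n}=n^{-1/2}\sum_{j=j_0}^J\frac{c_j^2}{\varepsilon_j}\,D_j^{1-s}.
$$

- If $s<1$, we use $c_j^2/\varepsilon_j\le C_\varepsilon(1+J-j)^3$ to get $\sigma_n^2\le C_\varepsilon n^{-1/2}D_J^{1-s}$.
- If $s=1$, we use $c_j^2/\varepsilon_j\le C_\varepsilon\ell_n^2\sqrt{\log n}$ to get $\sigma_n^2\le C_\varepsilon n^{-1/2}\ell_n^2(\log n)^{3/2}$.
- If $s>1$, we use $c_j^2/\varepsilon_j\le C_\varepsilon\ell_n^2(1+j-j_0)$ to get $\sigma_n^2\le C_\varepsilon n^{-1/2}\ell_n^2D_{j_0}^{1-s}$.

In each case $\sigma_n\le C_\varepsilon/m_n^{\rm A}$, which proves (6). Conditioning on $(Y,Y^*)$ now gives
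$$\Delta_n^{\rm A}(K_{n,\varepsilon},m)\le C_\varepsilon m/m_n^{\rm A}+\Delta_n^{\rm F}(K_{n,\varepsilon},0),$$
and Theorem 3.1 completes the proof. □

### 5.2 Proofs of the results in Section 4

Let $\mathcal J$ be a nonempty set of levels, with largest element $j_1$, such that
$$
1\le a_j^2\le D_j\quad\text{for all }j\in\mathcal J,\qquad n/D_{j_1}\to\infty. \tag{13}
$$
Put $\rho=(n\sum_{j\in\mathcal J}D_j^{2s-2})^{1/2}$. By (13), $nD_j^{-3/2}$ and $D_j^{2s-1}$ are both at most $\sqrt nD_j^{s-1}$. Also $D_j\ge n^{1/(2s+1)}$ and $|\mathcal J|=O(\log n)$. Therefore
$$
\sum_{j\in\mathcal J}nD_j^{-3/2}\le C\rho,\qquad \max_{j\in\mathcal J}\big\{D_j^{2s-1}+|\mathcal J|\,nD_j^{-2}\big\}\le C\rho. \tag{14}
$$

Fix a nonzero $C^\infty$ function $\varphi$ with $0\le\varphi\le1$, supported in $(0,1/2)\times(0,1)^{d-1}$. Let $\chi$ equal $1$ on $[0,1/2)\times[0,1)^{d-1}$, $-1$ on $[1/2,1)\times[0,1)^{d-1}$, and $0$ elsewhere. The index $\nu=(j,\mathbf k)$ runs over the dyadic cubes with level $j\in\mathcal J$. Put $\varphi_\nu(\mathbf x)=\varphi(2^j\mathbf x-\mathbf k)$, and define $\chi_\nu$ likewise.

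Each $\chi_\nu$ has a constant value $\chi_\nu(B)$ on a cube $B$ of level $j_1+1$. For such cubes, define
$$
U_\nu(y)=\sum_i\varphi_\nu(\mathbf x_i)y_i,\qquad L_B(y)=\sum_\nu\chi_\nu(B)U_\nu(y).
$$
The Haar functions $\chi_\nu$ are orthogonal, so
$$
\frac1{D_{j_1+1}}\sum_BL_B(y)^2=\sum_\nu D_j^{-1}U_\nu(y)^2. \tag{15}
$$

For $\mathbf x_i\in B$, the coefficient of $y_i$ in $L_B$ is $l_i=\sum_\nu\varphi_\nu(\mathbf x_i)\in[0,|\mathcal J|]$. Let $c'=\frac13\int\varphi$, and call $B$ *good* if the average of $l_i$ over its design points is at least $c'|\mathcal J|$. The average of $l_i$ over the whole design is $|\mathcal J|(\int\varphi+o(1))$, and the cubes contain asymptotically equal numbers of points. So at least a fraction $c'$ of the cubes are good.

The next result expresses the rigidity of cleaners: an output that looks genuine nearly preserves $L_B$, and so it inherits any pattern planted in $L_B$.

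**Proposition 5.2.** *Assume (13). For every kernel $K$ and every $t\ge1$, there are $g\in\mathcal G$ and a good cube $B$ with the following property. Let $Y\sim P_g$, and let the law of $Y^*$ have a density with respect to $P_g$ whose second moment is at most $\Theta$. Then, for every Borel set $E\subset\mathbb R$,*
$$
d_{TV}(K(Y^*),P_g)\ge1-\mathbb P\{L_B(Y^*)\notin E\}-\mathbb P\{\mathrm{dist}(L_B(Y),E)\le3t^2\sqrt\rho\}-C\sqrt{\Theta/t}. \tag{16}
$$

PROOF. *Step 1: a prior.* Let the $\omega_\nu$ be independent with density $\pi(x)\propto(1-x^2)^4$ on $[-1,1]$. The score $\sigma=\pi'/\pi$ has mean zero and finite variance, and $|\sigma'|\le\sigma^2/2+24$. Let $t_0$ be the midpoint of $\tau$, and put
$$
g_\omega=t_0+\sum_\nu\delta_j\omega_\nu\varphi_\nu,\qquad\delta_j=\delta D_j^{-s}.
$$
On a cube of side $h$, the levels with $2^{-j}\le h$ contribute at most $C\delta h^\beta$ in total. Any other level is within $C\delta2^{-j\beta}(2^jh)^{\lfloor\beta\rfloor+1}$ of its Taylor polynomial, and these errors add up to at most $C\delta h^\beta$. So $g_\omega\in\mathcal G$ for a small constant $\delta$.

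Given $\omega$, let $Y\sim P_{g_\omega}$, with mean vector $\mu_\omega$, and let $Y'=K(Y)$. Put $\xi_\nu=U_\nu(Y-\mu_\omega)$.

*Step 2: a test that genuine samples pass.* Define
$$
\Lambda(\omega,y)=\sum_\nu D_j^{-1}\Big\{U_\nu(y-\mu_\omega)^2-\mathbb E(\xi_\nu^2\mid\omega)+2\,\delta_j^{-1}\sigma(\omega_\nu)\,U_\nu(y-\mu_\omega)\Big\}.
$$
Given $\omega$, the $\xi_\nu$ of one level are independent, and $\mathbb E(\xi_\nu^4\mid\omega)\le C(n/D_j)^2$. So the centred quadratic part of $\Lambda(\omega,Y)$ has $L^2$ norm at most $C\sum_jnD_j^{-3/2}\le C\rho$. The linear part has second moment at most
$$
C\sum_i\mathbb E\Big\{\sum_\nu D_j^{-1}\delta_j^{-1}\sigma(\omega_\nu)\varphi_\nu(\mathbf x_i)\Big\}^2\le Cn\sum_jD_j^{-2}\delta_j^{-2}\le C\rho^2.
$$
Hence
$$
\mathbb E\Lambda(\omega,Y)^2\le C\rho^2. \tag{17}
$$

*Step 3: rigidity.* Put $z_\nu=U_\nu(Y'-Y)$ and $\zeta_\nu=\xi_\nu+\sigma(\omega_\nu)/\delta_j$. Then
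$$
\Lambda(\omega,Y')-\Lambda(\omega,Y)=X^2+2W,\qquad X=\Big(\sum_\nu D_j^{-1}z_\nu^2\Big)^{1/2},\quad W=\sum_\nu D_j^{-1}z_\nu\zeta_\nu. \tag{18}
$$
The law of $\omega$ given $(Y,Y')$ is its posterior law given $Y$. The derivative of the log posterior density with respect to $\omega_\nu$ is $\delta_j\zeta_\nu$. Since $\pi$ and $\pi'$ vanish at $\pm1$, integration by parts gives
$$
\mathbb E(\zeta_\nu\zeta_{\nu'}\mid Y)=\mathbb E\Big\{\sum_i\varphi_\nu(\mathbf x_i)\varphi_{\nu'}(\mathbf x_i)\,b''(g_\omega(\mathbf x_i))-\mathbb I_{\{\nu=\nu'\}}\frac{\sigma'(\omega_\nu)}{\delta_j^2}\ \Big|\ Y\Big\}
$$
and
$$
\mathbb E\{\sigma'(\omega_\nu)+\sigma(\omega_\nu)^2+\delta_j\sigma(\omega_\nu)\xi_\nu\mid Y\}=0.
$$
Combine the second identity with $|\sigma'|\le\sigma^2/2+24$ and $|\delta_j\sigma\xi_\nu|\le\sigma^2/4+\delta_j^2\xi_\nu^2$. This yields
$$\mathbb E\{|\sigma'(\omega_\nu)|\mid Y\}\le C+C\delta_j^2\,\mathbb E(\xi_\nu^2\mid Y).$$
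At most $|\mathcal J|$ of the $\varphi_\nu$ are nonzero at any point. So the first identity and the Cauchy–Schwarz inequality give $\mathbb E(W^2\mid Y,Y')\le\Gamma X^2$, where
$$
\Gamma=C\max_\nu\big\{|\mathcal J|\,nD_j^{-2}+D_j^{2s-1}+D_j^{-1}\mathbb E(\xi_\nu^2\mid Y)\big\}.
$$
The maximum of the last term has expectation at most
$$\sum_jD_j^{-1}\Big(\sum_{\mathbf k}\mathbb E\xi_{(j,\mathbf k)}^4\Big)^{1/2}\le C\sum_jnD_j^{-3/2}.$$
Thus $\mathbb E\Gamma\le C\rho$, by (14).

Let $B$ be an independent, uniformly chosen good cube. By Markov's inequality, (15) and (17), outside an event of probability $C/t$ we have
$$
|\Lambda(\omega,Y)|\le t\rho,\qquad\Gamma\le t\rho,\qquad W^2\le t\,\Gamma X^2,\qquad|L_B(Y'-Y)|\le tX .
$$
Let $\mathcal F_\omega=\{y:\Lambda(\omega,y)\le t\rho\}$. If also $Y'\in\mathcal F_\omega$, then (18) gives $X^2\le2t\rho+2t\sqrt\rho\,X$, whence $X\le3t\sqrt\rho$. We can therefore fix values of $\omega$ and $B$ such that, under $g=g_\omega$,
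$$
\mathbb P(Y\notin\mathcal F_\omega)+\mathbb P\big\{Y'\in\mathcal F_\omega,\ |L_B(Y')-L_B(Y)|>3t^2\sqrt\rho\big\}\le C/t. \tag{19}
$$

*Step 4: change of measure.* Let $\mathcal A=\{y\in\mathcal F_\omega:\mathrm{dist}(L_B(y),E)>3t^2\sqrt\rho\}$. By (19),
$$P_g(\mathcal A)\ge1-C/t-\mathbb P\{\mathrm{dist}(L_B(Y),E)\le3t^2\sqrt\rho\}.$$
If $K(Y^*)\in\mathcal A$ and $L_B(Y^*)\in E$, then the pair $(Y^*,K(Y^*))$ satisfies the conditions of the second event in (19). The density of this pair with respect to the law of $(Y,Y')$ has second moment at most $\Theta$. By the Cauchy–Schwarz inequality,
$$\mathbb P\{K(Y^*)\in\mathcal A\}\le\mathbb P\{L_B(Y^*)\notin E\}+\sqrt{C\Theta/t}.$$
Subtracting, and using $\Theta\ge1$, gives (16). □

PROOF OF THEOREM 4.1. We have $\max\{1,(m_n^{\rm F})^2\}=o(\min\{m_n^2,n^{2s/(2s+1)}\})$. So we can choose a level $j$ such that $k=n/D_j$ satisfies
$$
k\to\infty,\qquad k/(m_n^{\rm F})^2\to\infty,\qquad k=o(m_n^2),\qquad k\le n^{2s/(2s+1)}.
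$$
Take $\mathcal J=\{j\}$. Then $a_j=\{k/(m_n^{\rm F})^2\}^s\to\infty$, condition (13) holds, and $\rho=k/a_j=o(k)$. Fix $A,t\ge1$ and any kernels $K_n$. Take $g$ and $B$ from Proposition 5.2.

Independently for each $\mathbf x_i\in B$, with probability $p=A/\sqrt k$, replace $Y_i$ by an independent draw from its law conditioned on $Y_i>\mathbb EY_i$. The variances are bounded below and the fourth moments above. Hence this event has probability at least $c$, and conditioning on it raises the mean by at least $c$. We may thus take
$$\Theta=(1+Cp^2)^k\le e^{CA^2}.$$

Since $B$ is good, $\mathbb EL_B(Y^*)-\mathbb EL_B(Y)\ge cA\sqrt k$. Both $L_B(Y)$ and $L_B(Y^*)$ have variance at most $Ck$. Let $E$ be the half-line to the right of the midpoint of the two means. By Chebyshev's inequality and $\rho=o(k)$, both probabilities in (16) are eventually at most $C/A^2$.

Given the replaced positions and the new values, the contamination is a fixed one. It has more than $m_n$ outliers with probability at most $A\sqrt k/m_n=o(1)$. By convexity of total variation,
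$$
\liminf_n\Delta_n^{\rm F}(K_n,m_n)\ge1-C/A^2-C\big(e^{CA^2}/t\big)^{1/2}.
$$
Let $t\to\infty$, and then $A\to\infty$. □

PROOF OF THEOREM 4.2. For $s<1$ the result follows from Theorem 4.1. Otherwise, take
$$\mathcal J=\{j_0\}\ \text{ if } s>1,\qquad \mathcal J=\{j:n^{1/3}\le D_j\le n^{2/5}\}\ \text{ if } s=1.$$
In both cases (13) holds, and
$$
\sqrt\rho\asymp|\mathcal J|\,\ell_n\,m_n^{\rm A}. \tag{20}
$$
Since $\Delta_n^{\rm A}$ is monotone in $m$, we may assume that $m=m_n\le m_n^{\rm A}\log n$. Fix $\gamma\in(0,1)$, $t\ge1$ and any kernels $K_n$. Take $g$ and $B$ from Proposition 5.2.

The number $k$ of design points in $B$ has order $n^{2s/(2s+1)}$ if $s>1$, and $n^{3/5}$ if $s=1$. It exceeds $m^2$ by a power of $n$. So, for a small fixed $a>0$, the number $p=n^{-a}$ satisfies
$$
m^2=o(kp),\qquad mp\to\infty. \tag{21}
$$

*A representation of the clean sample.* For $\mathbf x_i\in B$, let $F_i^+$ be the law of $Y_i$ given $Y_i-\mathbb EY_i\ge c\ell_n$, with $c$ taken from **T2**. This event has probability at least $p$. So the law of $Y_i$ is $pF_i^++(1-p)F_i^-$ for some probability measure $F_i^-$.

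Independently, draw variables $W_i^\pm\sim F_i^\pm$, the responses outside $B$, a uniform ordering of the design points of $B$, and $M\sim\mathrm{Bin}(k,p)$. Let $y(q)$ be the sample that has $W_i^+$ at the first $q$ points of $B$ and $W_i^-$ at the others. Then $Y=y(M)$ has law $P_g$.

Put $M_0=m\lfloor M/m\rfloor$. Let $\mathcal H$ be the $\sigma$-field generated by $M_0$ and all the variables just drawn except $M$.

*The statistic $L_B$ is locally uniform.* Switching point $i$ from $W_i^-$ to $W_i^+$ adds $X_i=l_i(W_i^+-W_i^-)$ to $L_B$. We have
$$\mathbb EX_i=\frac{l_i(\mathbb EW_i^+-\mathbb EY_i)}{1-p}\ge c\,l_i\ell_n,\qquad \mathbb EX_i^2\le \frac{C|\mathcal J|^2}{p}.$$
Let $\lambda$ be $m$ times the average of $\mathbb EX_i$ over $B$. As $B$ is good, $\lambda\ge cm|\mathcal J|\ell_n$. By (20), $\sqrt\rho=o(\lambda)$.

Given $M$, the difference $L_B(y(M))-L_B(y(M_0))$ is a sum of $M-M_0<m$ of the $X_i$, sampled without replacement. Its mean is $(M-M_0)\lambda/m$. Its variance is at most $Cm|\mathcal J|^2/p$, which is $o(\lambda^2)$ by (21). Hence
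$$
\frac{L_B(Y)}\lambda=\frac{L_B(y(M_0))}\lambda+\frac{M-M_0}m+o_p(1),
$$
and the first term on the right is $\mathcal H$-measurable.

By unimodality, $\sum_q|\mathbb P(M=q+1)-\mathbb P(M=q)|\le C/\sqrt{kp}$. So the conditional law of $M-M_0$ given $\mathcal H$ is at expected total variation distance at most $Cm/\sqrt{kp}=o(1)$ from the uniform law on $\{0,\dots,m-1\}$. It follows that the conditional law of $L_B(Y)/\lambda$ modulo 1 converges weakly, in probability, to the uniform law. For $E=\lambda(\mathbb Z+[0,\gamma])$, this gives
$$
\mathbb P\{L_B(Y)\in E\mid\mathcal H\}\xrightarrow{p}\gamma,\qquad\mathbb P\{\mathrm{dist}(L_B(Y),E)\le3t^2\sqrt\rho\}\to\gamma. \tag{22}
$$

*The contamination.* When the conditional probability in (22) is at least $\gamma/2$, draw $M^*$ from the law of $M$ given $\mathcal H$ and $L_B(y(M))\in E$. Otherwise put $M^*=M$. Let $Y^*=y(M^*)$.

Since $|M^*-M|<m$, the vector $Y^*$ has at most $m$ adaptive outliers. The conditional law of $M^*$ given $\mathcal H$ has density at most $2/\gamma$ with respect to that of $M$. So the law of $Y^*$ has density at most $2/\gamma$ with respect to $P_g$, and we may take $\Theta=2/\gamma$. Moreover, $\mathbb P\{L_B(Y^*)\notin E\}\to0$ by (22). Inequality (16) now yields
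$$
\liminf_n\Delta_n^{\rm A}(K_n,m_n)\ge1-\gamma-C\{2/(\gamma t)\}^{1/2}.
$$
Let $t\to\infty$, and then $\gamma\to0$. □
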